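\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite,booktabs}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\def\Kc{\mathcal{K}}
\def\Sc{\mathcal{S}}
\def\Hc{\mathcal{H}}
\def\CC{\mathbb{C}}
\def\EE{\mathbb{E}}
\def\eps{\varepsilon}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}

\title{Multi-Model Wireless Federated Learning Beyond Beamforming: A Square-Root Law for Linear Transmission to Quadratically Many Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how fast a base station with $N$ antennas can exchange $M$ models with $K$ devices, split into $M$ equal groups, by analog transmission. We allow all complex-linear transceivers, of any block length, over a static and perfectly known channel. Beamforming can remove inter-model interference only for $K=O(N)$. We construct a transceiver that removes it exactly for almost every channel with $K\le N^2/2$. It takes at most $2\sqrt M$ channel uses per complex parameter, where time division takes $M$. For i.i.d.\ Rayleigh channels with $K=\Theta(N^2)$ and $K\le N^2/4$, we prove that this order is optimal with high probability. In the same regime, with $T$ channel uses per parameter and unlimited power, one plus the least average inverse signal-to-interference-plus-noise ratio is $\Theta(1+\sqrt M/T)$. At $T=1$, every beamforming design gives $\Omega(\min\{M,N\})$. When groups have at most $N$ devices, we also determine the optimal order at every transmit power. The construction extends, with smaller gains, to polynomially many devices, and it applies to uplink aggregation. It requires long blocks.
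\end{abstract}

\section{Introduction}
In federated learning (FL) \cite{mcmahan}, a server and many devices exchange model parameters in every round. When the server is a base station (BS), the air time of these exchanges limits the speed of training. Multi-model FL \cite{bhuyan} trains $M$ models at once by giving each to a different group of $g=K/M$ devices. Over a wireless link, its benefit depends on whether $M$ models can be delivered much faster together than one after another.

The usual tool is multi-group multicast beamforming \cite{karipidis,dong}. With $N$ antennas and generic channels, it can null all inter-group interference only if $N>K-g$ \cite{joudeh}. Beyond this load, time-shared zero-forcing (ZF) and rate splitting \cite{joudeh} have multiplexing gain at most $\lceil N/g\rceil$. For two groups with $g\ge N$, a linear space-time scheme has gain $2g/(2g-N+1)$ \cite{wsk}, and small cases were improved in \cite{gou}. All these gains are $O(1+N/g)$, as a count of equations and unknowns in the manner of \cite{yetis} would predict. Number-theoretic interference alignment reaches $MN/(M+N-1)$ \cite{gou,maddahali}, but it is nonlinear, and its guarantee holds only as the power tends to infinity.

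Zhang et al.\ \cite{zhang} introduced analog downlink beamforming for multi-model FL. They bounded the training error in terms of the sum of the devices' inverse signal-to-interference-plus-noise ratios (SINRs), and sought beamformers that make this sum small. Their design sends each parameter separately. However, a model is a very long vector, and their channel is constant while it is sent. This raises the question of how small the same sum can be when parameters are processed jointly, still linearly and without quantization.

We answer this question up to constant factors for i.i.d.\ Rayleigh channels with $K=\Theta(N^2)$ and $K\le N^2/4$. The largest interference-free gain over time division is $\Theta(\sqrt M)$, which exceeds $1+N/g$ by an unbounded factor as $M$ and $g$ grow. Theorem~\ref{thm:main} gives the whole tradeoff between air time and inverse SINR at unlimited power, and at every power if $g\le N$. The converse covers all complex-linear transceivers, but not nonlinear or widely linear ones. For larger populations, we achieve gain $M^{1/d}/2$ on almost every channel with $K\le N^d/d!$, for each integer $d\ge2$. All results assume perfect channel knowledge and place no limit on the block length.

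Our transceiver treats a block of parameters as a polynomial and sends partial derivatives from the antennas. Giving each user a contraction of a symmetric or alternating tensor is an idea from key distribution \cite{blom,blundo} and regenerating codes \cite{rashmi,elyasi}. Factoring a polynomial into matrices of linear forms is classical in algebra \cite{herzog}. The step added here is to let all $M$ models share the long part of such a factorization. Our converse uses a regularized form of operator scaling \cite{gurvits,garg} and the barrier method of \cite{bss,srivastava}.

\section{System Model}
\subsection{Multi-Model FL System}
We adopt the training procedure of \cite{zhang}. There are $M\ge2$ models and $K=Mg$ devices, partitioned into groups $\Kc_1,\dots,\Kc_M$ of size $g$. Models are assigned to groups in round robin order. Each round has three steps:
\begin{itemize}
\item \emph{Downlink broadcast}: each group receives its model.
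\item \emph{Local model update}: each device takes $J$ mini-batch gradient steps.
\item \emph{Uplink aggregation}: the BS obtains the average of the local models in each group.
\end{itemize}
Within a round, we index each model by its group. Real parameters are paired into complex ones.

\subsection{Wireless Communication Model}
The BS has $N\ge2$ antennas. Device $k$ has one antenna and channel $h_k\in\CC^N$, which is constant during a transmission. Matrix norms $\|\cdot\|$ are Frobenius norms, and $\|\cdot\|_{\rm op}$ is the operator norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

A \emph{linear transceiver} sends one block $s_i\in\CC^r$ of each model in a total of $n$ channel uses. Antenna $a$ transmits $\sum_iV_{i,a}s_i$, where $V_{i,a}\in\CC^{n\times r}$. With $V_i(h)=\sum_ah_aV_{i,a}$, device $k$ receives
\begin{align}
y_k=\sum_{i=1}^MV_i(h_k)s_i+z_k,\quad z_k\sim\mathcal{CN}(0,\sigma^2I). \nonumber
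\end{align}
It outputs $U_ky_k$, where $U_k\in\CC^{r\times n}$ is normalized by
\begin{align}
\tr\big(U_kV_i(h_k)\big)=r,\quad k\in\Kc_i. \label{eq:norm}
\end{align}
All matrices may depend on all channels. As in \cite{zhang}, we do not count the signaling that configures the receivers.

For uncorrelated unit-power symbols, the energy per parameter is $E=\frac1r\sum_{i,a}\|V_{i,a}\|^2$. The inverse SINR of $k\in\Kc_i$ is its mean squared error per parameter,
\begin{align}
\eps_k=\frac1r\Big(\sum_{l=1}^M\|U_kV_l(h_k)\|^2+\sigma^2\|U_k\|^2\Big)-1. \label{eq:eps}
\end{align}
We write $\bar\eps=\frac1K\sum_k\eps_k$. These expressions also hold in expectation for fixed models of unit average power, if each model is scrambled by a shared random permutation and independent uniform phases. Condition \eqref{eq:norm} then makes the estimates unbiased.

We call $n/r$ the \emph{air time} and $Mr/n$ the \emph{gain}. Time division has air time $M$ and gain $1$. A transceiver is \emph{interference-free} if
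\begin{align}
U_kV_l(h_k)=\begin{cases}I,&k\in\Kc_l,\\0,&k\notin\Kc_l.\end{cases} \label{eq:free}
\end{align}
The case $n=r=1$ is \emph{beamforming}. There, $K\bar\eps$ is the objective of problem $\mathcal P_{2,n}$ in \cite{zhang}, up to notation.

\section{Multi-Model Downlink-Uplink Transmissions}
System \eqref{eq:free} has $KMr^2$ equations in $(MN+K)nr$ unknowns. It is therefore overdetermined once the gain exceeds $1+N/g$. In this section, we construct solutions far beyond that point.

\subsection{Downlink Broadcast}
Let $\Hc_j$ be the space of homogeneous polynomials of degree $j$ in $x=(x_1,\dots,x_N)$. Put
\begin{align}
b_j=\dim\Hc_j=\binom{N+j-1}{j},\quad
\gamma_j=\frac{b_{j+1}}{b_j}=1+\frac{N-1}{j+1}. \nonumber
\end{align}
We identify a polynomial with its coordinates in the basis $x^\omega/\sqrt{\omega!}$, where $\omega$ is a multi-index. Write $\partial_a=\partial/\partial x_a$ and $\partial_h=\sum_ah_a\partial_a$. If each antenna $a$ sends the coordinates of $\partial_ap$, a device with channel $h$ receives those of $\partial_hp$. Thus the channel computes a directional derivative.

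\begin{proposition}\label{prop:scheme}
Let $d\ge2$. Suppose that for each $i$ there is $f_i\in\Hc_d$ such that
\begin{align}
f_i(h_k)\ne0\iff k\in\Kc_i. \label{eq:sep}
\end{align}
Then, for every $j\ge1$, there is an interference-free transceiver with
\begin{align}
r=b_j,\qquad n=Mb_{j-1}+b_{j+d-1}. \label{eq:length}
\end{align}
For some $j\le(N-1)/(M^{1/d}-1)$, its air time is at most $2M^{1-1/d}$.
\end{proposition}

\begin{proof}
Regard each block $s_i$ as an element of $\Hc_j$. Antenna $a$ sends, in turn, the $M+1$ polynomials
\begin{align}
\partial_as_1,\ \dots,\ \partial_as_M,\ \ \sum_{l=1}^M(\partial_af_l)\,s_l. \nonumber
\end{align}
This is linear in the blocks and takes $n$ channel uses. Apart from noise, a device with channel $h$ receives
\begin{align}
p_l=\partial_hs_l\ \ (1\le l\le M),\qquad p_0=\sum_l(\partial_hf_l)\,s_l. \nonumber
\end{align}
Since $\partial_h^df_l=d!\,f_l(h)$, the Leibniz rule gives
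\begin{align}
&\partial_h^{d-1}p_0-\sum_{l=1}^M\sum_{q=1}^{d-1}\binom{d-1}{q}(\partial_h^{d-q}f_l)\,\partial_h^{q-1}p_l \nonumber\\
&\qquad=d!\sum_{l=1}^Mf_l(h)\,s_l. \nonumber
\end{align}
The left side is a linear function of the received signal. For $h=h_k$ with $k\in\Kc_i$, the right side is $d!\,f_i(h_k)s_i$. Dividing by this nonzero scalar gives \eqref{eq:free}.

It remains to choose $j$. By \eqref{eq:sep}, the $f_i$ are linearly independent, so $M\le b_d\le N^d$. Hence $t=M^{1/d}$ lies in $(1,N]$. The sequence $\gamma_j$ decreases from $\gamma_0=N$ to $1$, so some $j\ge1$ satisfies $\gamma_j\le t\le\gamma_{j-1}$. For this $j$, we have $j\le(N-1)/(t-1)$ and
\begin{align}
\frac nr=\frac M{\gamma_{j-1}}+\gamma_j\cdots\gamma_{j+d-2}\le\frac Mt+t^{d-1}=2M^{1-1/d}. \nonumber
\end{align}
This proves the last claim.
\end{proof}

ZF beamforming requires \eqref{eq:sep} with linear forms, which have $N$ coefficients. Proposition~\ref{prop:scheme} allows forms with $b_d\ge N^d/d!$ coefficients.

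\begin{corollary}\label{cor:generic}
For almost every choice of channels, the following hold.
\begin{enumerate}
\item If $d\ge2$ and $K-g<b_d$, an interference-free gain of at least $M^{1/d}/2$ is achievable.
\item Fix $N$, $g$ and $q\ge1$ with $g\le b_q$. For all sufficiently large $M$, the supremum of the interference-free gains lies between $N/(2q+2)$ and $N$.
\end{enumerate}
\end{corollary}

\begin{proof}
Point evaluations span the dual of $\Hc_d$. Hence, for almost all channels, any $b_d$ or fewer of the functionals $f\mapsto f(h_k)$ are independent. If $K-g<b_d$, no evaluation in $\Kc_i$ vanishes identically on the space of forms that vanish outside $\Kc_i$. A generic form in that space satisfies \eqref{eq:sep}, which proves 1).

For 2), take $j=q+1$ and the least $d$ with $b_d\ge K$. Then $b_{d-1}<Mg$, and \eqref{eq:length} gives
\begin{align}
\frac n{Mr}\le\frac1{b_{q+1}}\Big(b_q+g\,\frac{b_{d+q}}{b_{d-1}}\Big). \nonumber
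\end{align}
As $M\to\infty$, we have $d\to\infty$ and $b_{d+q}/b_{d-1}\to1$. The right side thus has a limit of at most $2/\gamma_q<(2q+2)/N$. Conversely, \eqref{eq:free} forces the encoder to be injective, so $Mr\le Nn$.
\end{proof}

With enough models, groups of size polynomial in $N$ therefore retain a constant fraction of the full gain $N$.

\subsection{Uplink Aggregation}
Here $h_k$ denotes the uplink channel, and device $k$ holds a block $s^k\in\CC^r$ of uncorrelated unit-power symbols. Let $\sigma_{\rm u}^2$ be the noise variance at each BS antenna. Let $\rho_{\rm u}\sigma_{\rm u}^2$ be the energy per parameter, averaged over the devices.

\begin{proposition}\label{prop:uplink}
Linear processing can recover all $M$ group averages without interference in $n$ channel uses if and only if \eqref{eq:free} has a solution with the same $n$ and $r$. A downlink solution with energy $E$ and error $\bar\eps$ gives uplink mean squared error per parameter, averaged over groups, equal to
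\begin{align}
\bar\eps_{\rm u}=\frac{E\,\bar\eps}{\sigma^2Kg\,\rho_{\rm u}}. \nonumber
\end{align}
\end{proposition}

\begin{proof}
Any linear uplink scheme can be written as follows, with $\nu>0$. Device $k$ sends $\nu U_k^Ts^k$. From its antenna signals $y_a$, the BS forms $(\nu g)^{-1}\sum_aV_{i,a}^Ty_a$. The noiseless output is
\begin{align}
\frac1g\sum_{k=1}^K\big(U_kV_i(h_k)\big)^Ts^k. \nonumber
\end{align}
It equals the average over $\Kc_i$ for all inputs and all $i$ exactly when \eqref{eq:free} holds. In that case $\eps_k=\sigma^2\|U_k\|^2/r$, so $\rho_{\rm u}\sigma_{\rm u}^2=\nu^2\bar\eps/\sigma^2$. The output noise, averaged over $i$, is $\sigma_{\rm u}^2E/(M\nu^2g^2)$. Eliminating $\nu$ gives the formula.
\end{proof}

\section{Multi-Model Linear Transceiver Design}
We now minimize the criterion of \cite{zhang} over all linear transceivers, with budgets $T>0$ on air time and $\rho>0$ on normalized energy:
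\begin{align}
\mathcal P_o:\quad \eps^\star(T,\rho)=&\inf_{n,r,\{V_{i,a}\},\{U_k\}}\ \bar\eps \nonumber\\
&\ \text{s.t.}\quad \eqref{eq:norm},\ \ n/r\le T,\ \ E\le\rho\sigma^2. \nonumber
\end{align}
Put $\eps^\star(T,\infty)=\inf_\rho\eps^\star(T,\rho)$.

\begin{assumption}\label{as:ray}
The channels $h_k$ are i.i.d.\ $\mathcal{CN}(0,I)$.
\end{assumption}

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1/4)$ and let $\alpha N^2\le K\le N^2/4$. Suppose that Assumption~\ref{as:ray} holds and that the partition is independent of the channels. With probability tending to one as $N\to\infty$, the following hold for all $T$ and $\rho$, with implied constants depending only on $\alpha$.
\begin{enumerate}
\item The infimum of the interference-free air times is $\Theta(\sqrt M)$, on both the downlink and the uplink. Moreover,
\begin{align}
1+\eps^\star(T,\infty)=\Theta\big(1+\sqrt M/T\big). \nonumber
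\end{align}
\item If $g\le N$, then
\begin{align}
1+\eps^\star(T,\rho)=\Theta\Big(1+\frac{\sqrt M}T+\frac K{N\rho}\Big). \nonumber
\end{align}
If also $T\ge2\sqrt M$, then $\eps^\star(T,\rho)=\Theta(K/(N\rho))$.
\item Every beamforming design has $1+\bar\eps=\Omega(\min\{M,N\})$, at any power.
\end{enumerate}
Part 1) also holds for partitions chosen with knowledge of the channels.
\end{theorem}

For example, take $M\le N$, large power, and the air time $T=1$ used in \cite{zhang}. Joint processing then lowers $1+\bar\eps$ from order at least $M$ to order $\sqrt M$.

We prove the theorem in the next three subsections. Write $H=[h_1,\dots,h_K]$, and let $H_i$ consist of the columns in $\Kc_i$. We use three standard facts \cite{vershynin}, each of which fails with probability at most $Ce^{-cN}$:
\begin{itemize}
\item A given channel satisfies $N/2\le\|h_k\|^2\le2N$.
\item An $N\times m$ standard Gaussian matrix has squared operator norm at most $C(N+m)$.
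\item A given $4$-Lipschitz function of a uniform unit vector in $\CC^N$ is within $1/4$ of its mean.
\end{itemize}
Union bounds over at most $N^2$ such events only change $c$ and $C$.

\subsection{Error of the Proposed Transceiver}
\begin{proposition}\label{prop:snr}
Let $N\le K\le N^2/4$. Under Assumption~\ref{as:ray}, the following holds with probability at least $1-Ce^{-cN}$. For every partition and every $\rho$, there is an interference-free transceiver with $E=\rho\sigma^2$,
\begin{align}
n/r\le2\sqrt M,\qquad \bar\eps\le CK/(N\rho). \label{eq:ach}
\end{align}
Moreover, for all $T$ and $\rho$,
\begin{align}
1+\eps^\star(T,\rho)\le\lceil2\sqrt M/T\rceil+CK/(N\rho). \label{eq:ach2}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: Quadratic forms of small norm.} Work in the $b_2$-dimensional space of complex symmetric matrices. Let $\Delta_k$ be the distance from $h_kh_k^T$ to the span of the other $h_lh_l^T$. Let $\Pi$ project onto the orthogonal complement of that span. Then $\rank\Pi\ge b_2-K\ge b_2/2$, and $\Pi$ is independent of $u=h_k/\|h_k\|$. Given $\Pi$, the function $\|\Pi(uu^T)\|^2$ is $4$-Lipschitz in $u$ and has mean $\rank\Pi/b_2\ge1/2$. Hence, with the stated probability, for all $k$,
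\begin{align}
\Delta_k^2\ge N^2/16,\quad\|h_k\|^2\le2N,\quad\|H\|_{\rm op}^2\le CK. \label{eq:event}
\end{align}
The Gram matrix $G$ of the functionals $Q\mapsto h_k^TQh_k$ is then invertible, with $(G^{-1})_{kk}=\Delta_k^{-2}$.

For $\xi\in\CC^K$, the least symmetric $Q$ with $h_k^TQh_k=\xi_k$ for all $k$ has $\|Q\|^2=\xi^HG^{-1}\xi$. Let $\xi$ have independent uniform unit-modulus entries on $\Kc_i$ and zeros elsewhere. Then $\EE\|Q\|^2=\sum_{k\in\Kc_i}\Delta_k^{-2}$. So there are forms $f_i(x)=x^TQ_ix$ satisfying \eqref{eq:sep}, with $|f_i(h_k)|=1$ on $\Kc_i$ and
\begin{align}
\Lambda:=\sum_i\|Q_i\|^2\le16K/N^2. \label{eq:Lambda}
\end{align}

\emph{Step 2: Energy and noise.} Take $j$ from Proposition~\ref{prop:scheme} with $d=2$. Put $r=b_j$ and $\mu=j/N$. Since $\mu\le1/(\sqrt M-1)$, both $\mu$ and $M\mu^2$ are bounded by absolute constants.

The operator $\partial_a$ maps basis vector $\omega$ to $\sqrt{\omega_a}$ times basis vector $\omega-e_a$. Therefore $\partial_w:\Hc_j\to\Hc_{j-1}$ has squared norm $\|w\|^2jb_j/N=\mu r\|w\|^2$. Likewise, $\partial_w:\Hc_{j+1}\to\Hc_j$ has squared norm $(1+\mu)r\|w\|^2$. Multiplication by $w^Tx$ is the transpose of $\partial_w$, so it has the same norms.

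Let antenna $a$ send $\sqrt{P_1}\,\partial_as_l$ for each $l$, followed by $\sqrt{P_0}\sum_l(e_a^TQ_lx)s_l$. The energy is $P_1Mj+P_0(1+\mu)\Lambda$. Choose $P_0$ and $P_1$ so that each term equals $\rho\sigma^2/2$. From its received polynomials $\hat p_1,\dots,\hat p_M,\hat p_0$, device $k\in\Kc_i$ computes
\begin{align}
\frac1{f_i(h_k)}\Big(\frac{\partial_{h_k}\hat p_0}{\sqrt{P_0}}-\sum_{l=1}^M\frac{(h_k^TQ_lx)\,\hat p_l}{\sqrt{P_1}}\Big). \nonumber
\end{align}
By the product rule, this equals $s_i$ plus noise. The norms above give
\begin{align}
\eps_k=\frac2\rho\Big((1+\mu)^2\Lambda\|h_k\|^2+M\mu^2N\sum_l\|Q_lh_k\|^2\Big). \nonumber
\end{align}
Also, $\sum_{k,l}\|Q_lh_k\|^2\le\|H\|_{\rm op}^2\Lambda$. By \eqref{eq:event}, $\bar\eps\le CN\Lambda/\rho$, and \eqref{eq:Lambda} gives \eqref{eq:ach}.

\emph{Step 3: Shorter air time.} Let $q=\lceil2\sqrt M/T\rceil$. Out of $q$ blocks of each model, send only one, using the transceiver above with budget $q\rho$. The device multiplies its output by $q$ and estimates the other blocks by zero. This is a linear transceiver of block length $qr$ that is feasible for $\mathcal P_o$. By \eqref{eq:eps}, it has $1+\bar\eps\le q\big(1+CK/(Nq\rho)\big)$, which is \eqref{eq:ach2}.
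\end{proof}

\subsection{Lower Bound for All Linear Transceivers}
Put $u_k=h_k/\|h_k\|$. We first isolate the one property of the channels that the bound needs. Its proof is the barrier argument of \cite{bss,srivastava}.

\begin{lemma}\label{lem:frame}
Let $\beta=8(1+K/N^2)$. Under Assumption~\ref{as:ray}, with probability at least $1-e^{-K/8}$, there is a set $\Sc$ of at least $K/2$ devices such that, for all $X\in\CC^{N\times N}$,
\begin{align}
\sum_{k\in\Sc}\Big|u_k^HXu_k-\frac{\tr X}N\Big|^2\le\beta\|X\|^2. \label{eq:frame}
\end{align}
\end{lemma}

\begin{proof}
Let $\phi_k=\mathrm{vec}(u_ku_k^H-I/N)$. The identity
\begin{align}
\EE|u_k^HXu_k|^2=\frac{|\tr X|^2+\|X\|^2}{N(N+1)} \nonumber
\end{align}
gives $\EE\,\phi_k\phi_k^H\preceq I/N^2$. Put $\delta=8/N^2$. We examine the devices in order, maintaining a matrix $\Sigma$ and a number $v$ with
\begin{align}
\Sigma\prec vI,\qquad\tr(vI-\Sigma)^{-1}\le1/\delta. \label{eq:barrier}
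\end{align}
Initially $\Sigma=0$ and $v=8$. With $R=((v+\delta)I-\Sigma)^{-1}$, accept device $k$ into $\Sc$ if
\begin{align}
\phi_k^HR\phi_k+\frac{\phi_k^HR^2\phi_k}{\delta\tr R^2}\le1. \label{eq:test}
\end{align}
On acceptance, add $\phi_k\phi_k^H$ to $\Sigma$ and $\delta$ to $v$. Since $\phi_k^HR\phi_k<1$, the first condition in \eqref{eq:barrier} persists. By the Sherman--Morrison formula, the new trace is
\begin{align}
\tr R+\frac{\phi_k^HR^2\phi_k}{1-\phi_k^HR\phi_k}\le\tr R+\delta\tr R^2. \nonumber
\end{align}
This is at most the old trace, because $\frac1{x+\delta}+\frac\delta{(x+\delta)^2}\le\frac1x$ for $x>0$.

Given the earlier devices, the left side of \eqref{eq:test} has mean at most $2/(\delta N^2)=1/4$. So each device is accepted with conditional probability at least $3/4$. The Azuma--Hoeffding inequality gives $|\Sc|\ge K/2$ with the stated probability. At the end, $\Sigma\preceq(8+K\delta)I=\beta I$, which is \eqref{eq:frame}.
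\end{proof}

\begin{proposition}\label{prop:converse}
Let $N,M\ge2$ and $g\ge1$ be arbitrary. On the event of Lemma~\ref{lem:frame}, for every partition, every linear transceiver of any block length and energy satisfies
\begin{align}
(1+\bar\eps)\,\frac nr\ \ge\ \frac M{230\sqrt{M+N^2/g}}. \label{eq:conv}
\end{align}
\end{proposition}

The proof rescales the transceiver so that the received covariance is white on average over channel directions. Lemma~\ref{lem:frame} then shows that the devices have few weak received dimensions, and only weak dimensions can avoid the interference.

\begin{proof}
Let $A_a=[V_{1,a},\dots,V_{M,a}]$ and $A(u)=\sum_au_aA_a$. Put $\tilde U_k=\|h_k\|U_k$ and $F_k=\tilde U_kA(u_k)$. Let $J_k\in\CC^{Mr\times r}$ select the block of the group containing $k$. By \eqref{eq:norm} and \eqref{eq:eps},
\begin{align}
\tr(F_kJ_k)=r,\qquad\sum_k\|F_k\|^2\le Kr(1+\bar\eps). \label{eq:F}
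\end{align}
Set $\tau=2N\sqrt{\beta/g}=\sqrt{32(M+N^2/g)}$, so that $\tau\ge8$.

\emph{Step 1: Scaling.} Fix $\zeta>0$. Over $n\times n$ matrices $Z\succ0$, minimize
\begin{align}
\log\det\Big(I+\sum_aA_a^HZA_a\Big)+\zeta\tr Z-\tau\log\det Z. \nonumber
\end{align}
The first term is nonnegative. The rest tends to infinity if any eigenvalue of $Z$ tends to $0$ or $\infty$. So a minimizer $Z$ exists. Put
\begin{align}
D=\Big(I+\sum_aA_a^HZA_a\Big)^{-1/2},\qquad B_a=Z^{1/2}A_aD, \nonumber
\end{align}
and $B(u)=\sum_au_aB_a$. Stationarity reads $\sum_aA_aD^2A_a^H+\zeta I=\tau Z^{-1}$. Hence
\begin{align}
\sum_aB_aB_a^H+\zeta Z=\tau I,\qquad\sum_aB_a^HB_a=I-D^2. \label{eq:scale}
\end{align}
In particular,
\begin{align}
0\prec D\preceq I,\qquad\tr(I-D^2)\le\tau n. \label{eq:trace}
\end{align}
Define $W_k=\tilde U_kZ^{-1/2}$ and $C_k=NB(u_k)B(u_k)^H+\zeta Z$. Since $W_kB(u_k)=F_kD$,
\begin{align}
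\tr(W_kC_kW_k^H)\le Nt_k^2,\quad t_k^2:=\|F_k\|^2+\frac\zeta N\|\tilde U_k\|^2. \label{eq:W}
\end{align}
Let $\Xi=(\sum_{k\in\Sc}t_k^2)^{1/2}$.

\emph{Step 2: Counting weak dimensions.} By \eqref{eq:scale}, entry $(p,q)$ of $C_k-\tau I$ is $N(u_k^HXu_k-\tr X/N)$, where $X_{ba}=(B_aB_b^H)_{pq}$. Apply \eqref{eq:frame} to each entry and sum:
\begin{align}
\sum_{k\in\Sc}\|C_k-\tau I\|^2&\le N^2\beta\sum_{a,b}\|B_aB_b^H\|^2 \nonumber\\
&=N^2\beta\tr\big((I-D^2)^2\big)\le N^2\beta\tau n. \nonumber
\end{align}
Let $\Pi_k$ be the spectral projector of $C_k$ for eigenvalues below $\tau/2$. Each such eigenvalue contributes at least $\tau^2/4$ to the left side. Therefore
\begin{align}
\sum_{k\in\Sc}\rank\Pi_k\le4N^2\beta n/\tau=g\tau n. \label{eq:rank}
\end{align}

\emph{Step 3: Desired signal energy.} For $w\in\CC^N$, apply \eqref{eq:frame} to $X=\bar w\bar w^H$. By the Cauchy--Schwarz inequality, every group satisfies
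\begin{align}
\sum_{k\in\Sc\cap\Kc_i}|u_k^Tw|^2\le\Big(\frac gN+\sqrt{g\beta}\Big)\|w\|^2=\frac{g(2+\tau)}{2N}\|w\|^2. \nonumber
\end{align}
Apply this to each entry of $B(u_k)J_k$ and sum over the groups. Since $\sum_a\|B_a\|^2\le\tau n$,
\begin{align}
\sum_{k\in\Sc}\|B(u_k)J_k\|^2\le\frac{g(2+\tau)}{2N}\,\tau n. \label{eq:signal}
\end{align}

\emph{Step 4: Splitting the desired gain.} By \eqref{eq:F},
\begin{align}
r={}&\tr\big(F_k(I-D)J_k\big)+\tr\big(W_k\Pi_kB(u_k)J_k\big) \nonumber\\
&+\tr\big(W_k(I-\Pi_k)B(u_k)J_k\big). \nonumber
\end{align}
We sum the modulus of each term over $\Sc$, using Cauchy--Schwarz each time.

For the first term, $(I-D)^2\preceq I-D^2$, and each block is selected at most $g$ times. By \eqref{eq:trace}, $\sum_{k\in\Sc}\|(I-D)J_k\|^2\le g\tau n$. The first sum is thus at most $\Xi\sqrt{g\tau n}$.

For the second term, $\Pi_kC_k\Pi_k\preceq C_k$, so \eqref{eq:W} gives $\|W_k\Pi_kB(u_k)\|\le t_k$. Any square matrix $Y$ has $|\tr Y|\le\sqrt{\rank Y}\,\|Y\|$. By \eqref{eq:rank}, the second sum is also at most $\Xi\sqrt{g\tau n}$.

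For the third term, $I-\Pi_k\preceq(2/\tau)C_k$, so \eqref{eq:W} gives $\|W_k(I-\Pi_k)\|^2\le2Nt_k^2/\tau$. By \eqref{eq:signal}, the third sum is at most $\Xi\sqrt{g(2+\tau)n}$.

Adding the three bounds and using $\tau\ge8$, we obtain
\begin{align}
Kr/2\le\Xi\sqrt{gn}\,\big(2\sqrt\tau+\sqrt{2+\tau}\big)\le\Xi\sqrt{10\,g\tau n}. \nonumber
\end{align}
In this inequality only $\Xi$ depends on $\zeta$. Let $\zeta\to0$ and use \eqref{eq:F}. The result is $(1+\bar\eps)\,n/r\ge M/(40\tau)$, and $40\sqrt{32}<230$.
\end{proof}

\subsection{Noise Limit and Comparison with Beamforming}
\begin{proposition}\label{prop:bf}
There is an absolute constant $C_0$ with the following property. Let $C_0N\le K\le N^2/4$, let Assumption~\ref{as:ray} hold, and let the partition be independent of the channels. With probability at least $1-Ce^{-cN}$,
\begin{align}
\eps^\star(T,\rho)\ge\frac{cK}{(N+g)\rho}\quad\text{for all }T,\rho, \nonumber
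\end{align}
and every beamforming design has $1+\bar\eps\ge cK/(N+g)$.
\end{proposition}

\begin{proof}
With the stated probability, $\Gamma:=\max_i\|H_i\|_{\rm op}^2\le C(N+g)$. Then every transceiver satisfies
\begin{align}
\sum_i\sum_{k\in\Kc_i}\|V_i(h_k)\|^2\le\Gamma Er. \label{eq:Gamma}
\end{align}
By \eqref{eq:norm}, $\|U_k\|\,\|V_i(h_k)\|\ge r$ and $\|U_kV_i(h_k)\|^2\ge r$ for $k\in\Kc_i$. Hence $\eps_k\ge\sigma^2r/\|V_i(h_k)\|^2$. The inequality between harmonic and arithmetic means gives $\bar\eps\ge K/(\Gamma\rho)$.

For a fixed unit vector $w$, the sum $\sum_k|h_k^Tw|$ has mean $K\sqrt\pi/2$. By Gaussian concentration, it exceeds $3K/4$ except with probability $e^{-cK}$. When $\|H\|_{\rm op}^2\le CK$, it is $CK$-Lipschitz in $w$. Take a sufficiently fine net of the sphere, of size $e^{CN}$. For large $C_0$, a union bound gives $\sum_k|h_k^Tw|\ge K\|w\|/2$ for all $w$.

Now let $W=[w_1,\dots,w_M]$ be any beamformers, so that $E=\|W\|^2$. The triangle inequality for the vectors $(|h_k^Tw_l|)_{l\le M}$ gives $\sum_k\|h_k^TW\|\ge K\|W\|/2$. Also, $1+\eps_k\ge\|h_k^TW\|^2/|h_k^Tw_i|^2$ for $k\in\Kc_i$. By Cauchy--Schwarz and \eqref{eq:Gamma},
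\begin{align}
K(1+\bar\eps)\ge\frac{(\sum_k\|h_k^TW\|)^2}{\Gamma\|W\|^2}\ge\frac{K^2}{4\Gamma}. \nonumber
\end{align}
This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $N$, Propositions~\ref{prop:snr}--\ref{prop:bf} all apply. Since $N^2/g=MN^2/K\le M/\alpha$, the right side of \eqref{eq:conv} is $\Omega(\sqrt M)$.

Scaling up the encoder of an interference-free transceiver, and scaling down its decoders, drives $\bar\eps$ to zero. Its air time is therefore $\Omega(\sqrt M)$. Together with \eqref{eq:ach} and Proposition~\ref{prop:uplink}, this proves the first claim of 1). The second follows from \eqref{eq:ach2}, \eqref{eq:conv} and $\bar\eps\ge0$. All these bounds hold for every partition at once.

For $g\le N$, Proposition~\ref{prop:bf} adds $\eps^\star=\Omega(K/(N\rho))$, which matches \eqref{eq:ach} and \eqref{eq:ach2} and proves 2). Part 3) follows from Proposition~\ref{prop:bf} and $K/(N+g)\ge\frac12\min\{M,\alpha N\}$.
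\end{proof}

\subsection{Effect on Training}
\begin{assumption}\label{as:loss}
Every sample-wise loss is $L$-smooth and $\lambda$-strongly convex, and the learning rate satisfies $0<\eta\le1/L$. All models consist of the same whole number of blocks. Each global and local model is projected onto the ball of radius $R_0$ about the origin. It is then scrambled and scaled for transmission so that norm $R_0$ corresponds to unit average power.
\end{assumption}

Let $\theta_{m,t}$ be global model $m$ in round $t$. Let $\theta^\circ_{m,t}$ be its value with error-free links and the same initial point, groups and mini-batches.

\begin{proposition}\label{prop:train}
Let Assumption~\ref{as:loss} hold. Suppose that in every round both links are interference-free, with average errors at most $\bar\eps$ and $\bar\eps_{\rm u}$. With $\kappa=(1-\eta\lambda)^J$, for all $t$,
\begin{align}
e_t:=\frac1M\sum_{m=1}^M\EE\|\theta_{m,t}-\theta^\circ_{m,t}\|\le\frac{R_0(\kappa\sqrt{\bar\eps}+\sqrt{\bar\eps_{\rm u}})}{1-\kappa}. \nonumber
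\end{align}
\end{proposition}

\begin{proof}
Each gradient step is $(1-\eta\lambda)$-Lipschitz, and projection is nonexpansive. The downlink error at device $k$ has expected norm at most $R_0\sqrt{\eps_k}$. Each device trains exactly one model per round. The triangle and Jensen inequalities therefore give $e_{t+1}\le\kappa(e_t+R_0\sqrt{\bar\eps})+R_0\sqrt{\bar\eps_{\rm u}}$. The claim follows from $e_0=0$.
\end{proof}

Whenever the channels satisfy \eqref{eq:event}, Propositions~\ref{prop:uplink} and~\ref{prop:snr} give $\bar\eps\le CK/(N\rho)$ and $\bar\eps_{\rm u}\le C/(Ng\rho_{\rm u})$, with air time at most $2\sqrt M$ on each link. The distance from error-free training then vanishes as the powers grow. By comparison, the orthogonal uplink of \cite{zhang} has air time $M$.

\section{Numerical Examples}
Table~\ref{tab} evaluates \eqref{eq:length} for $d=2$. No simulation is involved. Each row satisfies $K-g<b_2$, so it applies to almost every channel. Each row also has $g=N$, so ZF beamforming can serve only one group at a time.

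\begin{table}[h]
\centering
\caption{Interference-free air time}\label{tab}
\begin{tabular}{rrrrrrr}
\toprule
$N$&$M$&$K$&$j$&$r$&Proposed&Time-shared ZF\\
\midrule
16&9&144&4&3,876&5.89&9\\
32&16&512&5&376,992&8.39&16\\
128&64&8,192&18&$\approx4\times10^{22}$&15.63&64\\
\bottomrule
\end{tabular}
\end{table}

The first two rows have block lengths comparable to the sizes of small neural networks. The last shows the cost of a large gain. Air time $2\sqrt M$ uses a degree $j$ of order $N/\sqrt M$, and $r$ grows at least exponentially in $N/\sqrt M$.

\section{Conclusion}
Joint linear processing of model parameters lets $N$ antennas serve on the order of $N^2$ devices without inter-model interference, in air time $2\sqrt M$. For static, known i.i.d.\ Rayleigh channels with $K=\Theta(N^2)$ and $K\le N^2/4$, no complex-linear transceiver or device grouping improves this order. In that regime, we also found the optimal order of one plus the average inverse SINR for every air time at unlimited power, and at every power when $g\le N$. Our bounds do not match in general when $K$ is much smaller or much larger than $N^2$. Whether the same gains are possible with short blocks also remains open.

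\begin{thebibliography}{20}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{bhuyan} N. Bhuyan, S. Moharir, and G. Joshi, ``Multi-model federated learning with provable guarantees,'' in \emph{Proc. EAI VALUETOOLS}, 2022.
\bibitem{karipidis} E. Karipidis, N. D. Sidiropoulos, and Z.-Q. Luo, ``Quality of service and max-min fair transmit beamforming to multiple cochannel multicast groups,'' \emph{IEEE Trans. Signal Process.}, vol. 56, 2008.
\bibitem{dong} M. Dong and Q. Wang, ``Multi-group multicast beamforming: Optimal structure and efficient algorithms,'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{joudeh} H. Joudeh and B. Clerckx, ``Rate-splitting for max-min fair multigroup multicast beamforming in overloaded systems,'' \emph{IEEE Trans. Wireless Commun.}, vol. 16, 2017.
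\bibitem{wsk} H. Weingarten, S. Shamai, and G. Kramer, ``On the compound MIMO broadcast channel,'' in \emph{Proc. Inf. Theory Appl. Workshop}, 2007.
\bibitem{gou} T. Gou, S. A. Jafar, and C. Wang, ``On the degrees of freedom of finite state compound wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{yetis} C. M. Yetis, T. Gou, S. A. Jafar, and A. H. Kayran, ``On feasibility of interference alignment in MIMO interference networks,'' \emph{IEEE Trans. Signal Process.}, vol. 58, 2010.
\bibitem{maddahali} M. A. Maddah-Ali, ``On the degrees of freedom of the compound MIMO broadcast channels with finite states,'' arXiv:0909.5006, 2009.
\bibitem{zhang} C. Zhang, M. Dong, B. Liang, A. Afana, and Y. Ahmed, ``Multi-model wireless federated learning with downlink beamforming,'' arXiv:2312.13424, 2023.
\bibitem{blom} R. Blom, ``An optimal class of symmetric key generation systems,'' in \emph{Proc. EUROCRYPT}, 1984.
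\bibitem{blundo} C. Blundo, A. De Santis, A. Herzberg, S. Kutten, U. Vaccaro, and M. Yung, ``Perfectly-secure key distribution for dynamic conferences,'' in \emph{Proc. CRYPTO}, 1992.
\bibitem{rashmi} K. V. Rashmi, N. B. Shah, and P. V. Kumar, ``Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{elyasi} M. Elyasi and S. Mohajer, ``Determinant coding: A novel framework for exact-repair regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{herzog} J. Herzog, B. Ulrich, and J. Backelin, ``Linear maximal Cohen--Macaulay modules over strict complete intersections,'' \emph{J. Pure Appl. Algebra}, vol. 71, 1991.
\bibitem{gurvits} L. Gurvits, ``Classical complexity and quantum entanglement,'' \emph{J. Comput. Syst. Sci.}, vol. 69, 2004.
\bibitem{garg} A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson, ``Algorithmic and optimization aspects of Brascamp--Lieb inequalities, via operator scaling,'' \emph{Geom. Funct. Anal.}, vol. 28, 2018.
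\bibitem{bss} J. Batson, D. A. Spielman, and N. Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM J. Comput.}, vol. 41, 2012.
\bibitem{srivastava} N. Srivastava and R. Vershynin, ``Covariance estimation for distributions with $2+\varepsilon$ moments,'' \emph{Ann. Probab.}, vol. 41, 2013.
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\end{thebibliography}

\end{document}
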